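# Sharp logarithmic sample sizes for simulated annealing with noisy observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the noisy simulated annealing algorithm of Bouttier and Gavra, which minimizes an expected cost on a finite set $E$ from mini-batches of bounded evaluations. Their main theorem requires batches growing polynomially with the time $t$, and bounds the error probability by the square root of its value under the Gibbs measure. For the same algorithm, we prove that batches of order $\log t$ suffice for convergence, with an explicit constant that is asymptotically optimal as $|E|\to\infty$. Batches of order $\log^2t$ give the noise-free rate, with no square root. At the critical cooling speed, the order $\log^2t/\log\log t$ suffices for convergence. None of these three orders can be lowered. We also determine the threshold for noise with only $p$ moments, and give a memoryless variant with a bounded mean number of evaluations per step.

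## 1 Introduction

Consider the problem
$$\text{find }x^\star\in\operatorname*{arg\,min}_{x\in E}J(x),\qquad J(x)=\mathbb E_\omega\, U(x,\omega),$$
where $E$ is a large finite set and only samples of $U(x,\omega)\in[0,M]$ are available. Simulated annealing can be run with Monte Carlo averages in place of $J$. The question is how fast the number $n_t$ of samples per average must grow as the temperature falls.

### 1.1 Previous works: different types of algorithms

Best-arm identification methods [1] keep a running mean for each point of $E$. So do the annealing variants of Prudius and Andradóttir [19] and of Shah [20], who obtains rates with a constant number of evaluations per step. All of these need a table indexed by $E$.

This paper concerns algorithms that retain only their current state. Nguyen et al. [18] analyse such an algorithm at a fixed inverse temperature $\beta$, for nearly convex costs, with batches of order $\beta^2$.

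### 1.2 Simulated annealing without noise

Let the inverse temperature be $\beta_t=b\log(1+dt)$. Hajek [11] proved that annealing converges to the set of minimizers exactly when $bh^\star\le1$, where $h^\star$ is the largest depth of a non-global local minimum. Holley and Stroock [14] gave a spectral proof of convergence, with a constant $m^\star\ge h^\star$. Chiang and Chow [6] obtained exact rates. The theory extends to transition rates that are within bounded factors of $e^{-\beta V(x,y)}$, for a general edge cost $V$ [21, 22].

### 1.3 Simulated annealing with noisy evaluations

Gelfand and Mitter [9] showed, using [22], that Gaussian noise with standard deviation $o(1/\beta_t)$ preserves convergence. This corresponds to $n_t\gg\log^2t$ and gives no rate. Gutjahr and Pflug [10] allowed other noise laws, with $n_t=t^\alpha$ and $\alpha>2$. Bouttier and Gavra obtained a rate for arbitrary bounded noise. In their statement, $\chi_\epsilon$ is the set of $\epsilon$-optimal points, $\mu_t$ is the Gibbs measure at time $t$, and $c$ is the spectral gap constant in (1) below.

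**Theorem 1** ([3, Theorem 2]). *Let $n_t=(1+t)^\alpha$. Assume either $bm^\star<\min(1,\alpha/2)$, or $bm^\star=1$, $\alpha>2$ and $d<2cm^\star/M$. Then $\mathbb P(X_t\notin\chi_\epsilon)\le C\mu_t(\chi_\epsilon^c)^{1/2}$.*

A refinement [3, Theorem 4] gives the rate $t^{-b\epsilon}$ under the stronger restriction $b(m^\star+\epsilon)<\min(1,\alpha/2)$. Their experiments led them to advise against logarithmic batches.

### 1.4 Main contributions

**Three sharp sample sizes.** For the unchanged algorithm, each order in the last column is sufficient (Theorem 2) and in general necessary (Theorem 3).

| Goal | Batch size in [3] | Batch size here |
|---|---|---|
| Convergence, subcritical cooling | $t^\alpha$, $\alpha>2bm^\star$ | $\log t$ |
| Convergence, critical cooling | $t^\alpha$, $\alpha>2$, for small $d$ | $\log^2t/\log\log t$, for every $d$ |
| Noise-free rate | $t^\alpha$, with slower cooling | $\log^2t$ |

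The first two orders are also below the Gaussian condition of [9].

**The optimal constant.** Take $n_t\sim\kappa\beta_t$, and consider problems with $K$ states and depth at most $h$. The smallest $\kappa$ that guarantees convergence to $\chi_\epsilon$ on all of them is
$$(1+o(1))\,\frac{KM^2}{4\min(\epsilon,\,1/b-h)}\qquad(K\to\infty).$$
Logarithmic batches can therefore fail, as observed in [3], but under subcritical cooling they do so only when the constant is too small.

**Heavy tails.** If the noise has only $p>1$ moments and $n_t=(1+t)^\alpha$, the threshold is $\alpha(p-1)=bh^\star$ (Theorem 4). Thus the condition $\alpha>2bm^\star$ of Theorem 1 already gives convergence with moments of order $3/2$.

**Computational cost.** The exponent of $1/\delta$ in the cost of reaching confidence $1-\delta$ drops from more than $3(m^\star+\epsilon)/\epsilon$ to $h^\star/\epsilon$, up to a logarithmic factor. Early rejection removes that factor when no two minimizers are adjacent.

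### 1.5 Outline of the paper

Section 2 states the results. Section 3 compares the noisy and noise-free generators, Section 4 proves a maximum principle, and Section 5 derives the rates and costs. Section 6 gives the examples proving optimality. The appendix treats heavy tails.

## 2 Noisy Simulated Annealing algorithm: statement and convergence results

### 2.1 Noisy Simulated Annealing algorithm (NSA)

At each ring $t$ of a rate-one Poisson clock, the algorithm of [3] performs the following steps from its current state $x$.

1. Draw $y\sim q_0(x,\cdot)$ and $N\sim1+\mathrm{Poisson}(n_t)$.
2. Compute $\hat J(x)$ and $\hat J(y)$ as averages of $N$ fresh evaluations each, all independent.
3. Move to $y$ with probability $\exp(-\beta_t(\hat J(y)-\hat J(x))_+)$.

### 2.2 General setting and notations

Let $K=|E|$. The kernel $q_0$ is irreducible and reversible for a probability $\mu_0>0$. An *edge* is a pair $x\ne y$ with $q_0(x,y)>0$. We assume that $0\le U\le M$ and that $J$ is not constant. States of infinite cost, which [3] allows, are never entered. We delete them and assume that the remaining graph is connected.

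Throughout, $\beta_t=b\log(1+dt)$ with $b,d>0$. The function $n_t$ is positive and continuous, but need not be monotone. The initial law is arbitrary. Put
$$\chi_\epsilon=\{J\le\min J+\epsilon\},\qquad D=E\setminus\chi_0,\qquad \mu_\beta\propto\mu_0e^{-\beta J},$$
and write $\mu_t$ for $\mu_{\beta_t}$. Let $H_{xy}$ be the minimum, over paths from $x$ to $y$, of the largest value of $J$ on the path. Define
$$h^\star=\max_{x\in D}\min_{y\in\chi_0}\big(H_{xy}-J(x)\big),\qquad m^\star=\max_{x,y}\big(H_{xy}-\max(J(x),J(y))\big).$$
Then $h^\star\le m^\star$, with equality when the minimizer is unique. The letter $C$ denotes constants that do not depend on $t$ or $\epsilon$.

### 2.3 Tool for the analysis: the NSA process

The state $X_t$ is a Markov process. We denote its law by $m_t$ and its generator by $\tilde L_t$. Noise-free annealing has generator $L_t$. The respective jump rates are
$$\tilde q_t(x,y)=q_0(x,y)\,\mathbb E\,e^{-\beta_t(\hat J(y)-\hat J(x))_+},\qquad q_{\beta_t}(x,y)=q_0(x,y)\,e^{-\beta_t(J(y)-J(x))_+}.$$
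The rates $q_\beta$ are reversible for $\mu_\beta$. By [14, Theorem 2.1], there is $c>0$ such that their spectral gap satisfies
$$\gamma(\beta)\ge ce^{-m^\star\beta}\qquad(\beta\ge0).\tag{1}$$

### 2.4 Convergence results

**Theorem 2.**

**(a)** *Suppose $n_t/\beta_t\to\kappa\in(0,\infty]$, and put $\eta=(K-1)M^2/(4\kappa)$. If $b(h^\star+\eta)<1$, then for every $\epsilon\ge0$,*
$$\mathbb P(X_t\notin\chi_\epsilon)\le t^{b\eta+o(1)}\mu_t(\chi_\epsilon^c).$$
*In particular, this probability tends to $0$ polynomially fast if $\eta\le\epsilon$.*

**(b)** *Suppose $\liminf n_t/\log^2t>0$. If $bh^\star<1$, then*
$$\mathbb P(X_t\notin\chi_\epsilon)\le C\mu_t(\chi_\epsilon^c)\qquad\text{for all }t,\epsilon\ge0.\tag{2}$$
*If $bh^\star=1$, there is $d_0>0$ such that (2) holds whenever $d\le d_0$.*

**(c)** *Suppose $bh^\star=1$ and $n_t\ge2^KM^2b^2\log^2t/\log\log t$ for large $t$. Then $\mathbb P(X_t\in\chi_0)\to1$ for every $d$.*

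**(d)** *Suppose $n_t/\log^2t\to\infty$. If $bm^\star<1$, then $\mathbb P(X_t=x)/\mu_t(x)\to1$ for every $x$. If $bm^\star=1$ and $d<2cm^\star/M$, then $\mathbb P(X_t\notin\chi_\epsilon)\le C\mu_t(\chi_\epsilon^c)^{1/2}$.*

Parts (b) and (d) contain both cases of Theorem 1. Part (d) also shows that larger batches cannot improve the order in (2). We make no attempt to optimize $C$, $d_0$ or the constant in (c), which depend badly on $K$.

By (a), the choice $n_t\sim\kappa\beta_t$ gives convergence to $\chi_\epsilon$ on every problem with $K$ states and $h^\star\le h<1/b$, provided that
$$\kappa>\kappa_K:=\frac{(K-1)M^2}{4\min(\epsilon,\,1/b-h)}.$$

**Theorem 3.**

**(a)** *Fix $\epsilon,h\in(0,M/2)$, $b<1/h$ and $\xi\in(0,1)$. For every large $K$, there is a problem with $K$ states and $h^\star=m^\star=h$ on which $\mathbb P(X_t\in\chi_\epsilon)\not\to1$ whenever $\limsup n_t/\beta_t\le\xi\kappa_K$.*

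**(b)** *There is a six-state problem with $h^\star>0$ on which $\mathbb P(X_t\in\chi_0)\not\to1$ in both of the following cases: $n_t=o(\log t)$ with $b$ arbitrary, and $n_t=o(\log^2t/\log\log t)$ with $bh^\star=1$.*

**(c)** *There is a two-state problem with $h^\star=0$ on which $\mathbb P(X_t\notin\chi_0)/\mu_t(\chi_0^c)\to\infty$ whenever $n_t=o(\log^2t)$.*

**Theorem 4.** *Replace boundedness by $\mathbb E|U(x,\omega)|^p<\infty$ for all $x$, where $p>1$. Let $n_t=(1+t)^\alpha$ with $\alpha>0$. If $bh^\star<1$, then*
$$\mathbb P(X_t\notin\chi_\epsilon)\le C\mu_t(\chi_\epsilon^c)+C(1+t)^{bh^\star-\alpha(p-1)}.$$
*Conversely, if $\alpha(p-1)<bh$, there is such a problem with $h^\star=h$ on which $\mathbb P(X_t\in\chi_0)\not\to1$.*

**Sketch of the proof.** In [3], the relative error of the rates must be smaller than the spectral gap, which forces polynomial batches. We instead bound $m_t(A)$ by a concave function of the equilibrium mass of $A$, with a kink at every possible value of that mass. If a set attains the bound, the density inside it exceeds the density outside by a prescribed factor. The net flow is then outward, even if the rates are wrong by an unbounded factor.

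Bounding set masses by a concave curve is an idea of Lovász and Simonovits [16]. Invariant polygons for rates known only up to bounded factors appear in reaction network theory [7]. Our use of edge costs and spanning trees follows [8, 21].

## 3 Proof, part 1: Generators comparison

Fix an edge $(x,y)$ and put $\Delta=J(y)-J(x)$. Let $\bar Z_k$ be the mean of $k$ independent copies of $Z=U(y,\omega')-U(x,\omega)$. For $N\sim1+\mathrm{Poisson}(n)$, the acceptance probability is
$$\mathcal A(\beta,n)=\mathbb E\,e^{-\beta(\bar Z_N)_+}=\int_0^\infty\beta e^{-\beta z}\,\mathbb P(\bar Z_N\le z)\,dz.\tag{3}$$
We will use $\mathbb E\,a^N=ae^{-n(1-a)}$ and $\mathbb E[1/N]\le1/n$.

**Lemma 1.** *With $s=M\beta/\sqrt n$,*
$$e^{-s}\le e^{\beta\Delta_+}\mathcal A(\beta,n)\le e^{s^2/4+2s}.$$
*The same bounds hold for a deterministic batch size $N\ge n$.*

**Proof.** Jensen's inequality gives
$$\mathcal A(\beta,n)\ge\exp\big(-\beta\Delta_+-\beta\,\mathbb E|\bar Z_N-\Delta|\big).\tag{4}$$
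Since $\mathbb E|\bar Z_N-\Delta|^2\le M^2/n$, the lower bound follows.

The upper bound is trivial if $\Delta\le0$. Otherwise, rescale so that $M=1$, and let $z=\Delta-u$ with $0<u\le\Delta$. The $2k$ variables $U(y,\omega_i')$ and $1-U(x,\omega_i)$ are independent, lie in $[0,1]$, and have average $(1+\bar Z_k)/2$. Hoeffding's relative entropy bound [13, Theorem 1] gives $\mathbb P(\bar Z_k\le z)\le e^{-kI}$, where
$$I=(1+z)\log\frac{1+z}{1+\Delta}+(1-z)\log\frac{1-z}{1-\Delta}=\int_z^\Delta\frac{2(v-z)}{1-v^2}\,dv.$$
As $z\ge0$, we have $I\ge\int_0^u2v(1-v^2)^{-1}dv=-\log(1-u^2)$. Hence $\mathbb P(\bar Z_N\le\Delta-u)\le\mathbb E(1-u^2)^N\le e^{-nu^2}$. By (3),
$$e^{\beta\Delta}\mathcal A(\beta,n)\le1+\int_{\mathbb R}\beta e^{\beta u-nu^2}du=1+\sqrt\pi\,s\,e^{s^2/4}\le e^{s^2/4+2s}.\qquad\blacksquare$$

**Remark.** If the two evaluations in $Z$ are dependent, as with common random numbers, apply Hoeffding's bound to the $k$ copies of $(1+Z)/2$. It gives $(1-u^2)^{k/2}\le(1-u^2/2)^k$. Theorem 2 then holds with $2M^2$ in place of $M^2$ in (a) and (c).

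When $n$ is of order $\beta$, noise changes the exponential order of the rates. For $0<\kappa<\infty$, set
$$\varrho(z)=\inf_{\lambda\ge0}\mathbb E\,e^{\lambda(z-Z)},\qquad V_\kappa(x,y)=\inf\{z+\kappa(1-\varrho(z)):\ z\ge0,\ \varrho(z)>0\}.$$

**Lemma 2.** *If $\limsup n_t/\beta_t\le\kappa$, then $\mathcal A(\beta_t,n_t)\ge e^{-\beta_t(V_\kappa+o(1))}$. If $n_t/\beta_t\to\kappa$, equality holds. Moreover,*
$$\Delta_+-M^2/(4\kappa)\le V_\kappa\le\Delta_+.$$

**Proof.** The Cramér–Chernoff theorem [5] states that $\mathbb P(\bar Z_k\le z)\le\varrho(z)^k$ and $\mathbb P(\bar Z_k\le z)^{1/k}\to\varrho(z)$ for every real $z$. If $\varrho(z)>0$, then $\mathbb P(Z\le z)>0$, so all these probabilities are positive. For $0<\varrho'<\varrho(z)$, they are therefore at least $(\varrho')^k/C$ for all $k\ge1$. Averaging over $N$ gives
$$C^{-1}e^{-n(1-\varrho')}\le\mathbb P(\bar Z_N\le z)\le\varrho(z)e^{-n(1-\varrho(z))}.$$
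The right inequality also holds when $\varrho(z)=0$.

The first claim follows from $\mathcal A\ge e^{-\beta z}\mathbb P(\bar Z_N\le z)$. Jensen's inequality gives $\varrho(\Delta_+)=1$, so $V_\kappa\le\Delta_+\le M$. If $n_t/\beta_t\to\kappa$, then for each $\delta>0$, (3) yields
$$\mathcal A\le e^{-\beta_t M}+\sum_{i=1}^{\lceil M/\delta\rceil}e^{-\beta_t(i-1)\delta}\,\mathbb P(\bar Z_N\le i\delta)\le e^{-\beta_t(V_\kappa-\delta-o(1))}.$$
This proves equality. Comparing it with the upper bound of Lemma 1 gives the lower bound on $V_\kappa$. ∎

## 4 Proof, part 2: A maximum principle

Fix $\eta\ge0$ and a function $V$ on the edges such that
$$(J(y)-J(x))_+-\frac{\eta}{K-1}\le V(x,y)\le(J(y)-J(x))_+.$$
Let $\pi_\beta$ be the invariant measure of the rates $\bar q_\beta=q_0e^{-\beta V}$, normalized by $\min_{\chi_0}\pi_\beta=1$. Put
$$Q_\beta(A)=\sum_{x\in A,\,y\notin A}\pi_\beta(x)\bar q_\beta(x,y).$$
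These rates need not be reversible, but invariance gives $Q_\beta(A)=Q_\beta(A^c)$.

By the Markov chain tree theorem [8, Chapter 6, Lemma 3.1], $\pi_\beta(x)$ is proportional to $\sum_T\prod_{e\in T}\bar q_\beta(e)$, where $T$ runs over the spanning trees oriented towards $x$. A nonzero finite sum $\sum_i a_ie^{b_i\beta}$ has constant sign for large $\beta$. Hence, for large $\beta$, the masses $\pi_\beta(A)$ are ratios of such sums with positive coefficients, their order is fixed, and the ratio of any two of them is monotone.

**Lemma 3.** *There is $C_0$, depending only on $J$, $q_0$ and $V$, such that for large $\beta$, all $x\in E$ and all $A\subset D$,*
$$|\partial_\beta\log\pi_\beta(x)|\le C_0,\qquad\pi_\beta(x)\le C_0e^{\eta\beta}\mu_\beta(x),\qquad Q_\beta(A)\ge C_0^{-1}e^{-(h^\star+\eta)\beta}\pi_\beta(A).$$

**Proof.** The first bound holds for every ratio of exponential sums with positive coefficients.

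A spanning tree has $K-1$ edges, so replacing $q_\beta$ by $\bar q_\beta$ multiplies its weight by a factor in $[1,e^{\eta\beta}]$. Therefore
$$e^{-\eta\beta}\frac{\mu_\beta(x)}{\mu_\beta(y)}\le\frac{\pi_\beta(x)}{\pi_\beta(y)}\le e^{\eta\beta}\frac{\mu_\beta(x)}{\mu_\beta(y)}.$$
Take $y\in\chi_0$ with $\pi_\beta(y)=1$. Since $\mu_\beta(y)\ge\mu_0(y)$, the second bound follows.

For the third, let $x$ maximize $\pi_\beta$ on $A$. There is a path from $x$ to $\chi_0$ on which $J\le J(x)+h^\star$. If $(u,v)$ is its first edge leaving $A$, then
$$Q_\beta(A)\ge\pi_\beta(u)q_\beta(u,v)\ge\pi_\beta(x)e^{-\eta\beta}\,\frac{\mu_0(u)q_0(u,v)}{\mu_0(x)}\,e^{-h^\star\beta}.$$
Finally, $\pi_\beta(x)\ge\pi_\beta(A)/K$. ∎

**Proposition 1.** *Let $m_t$ be the law of a Markov process on $E$ whose rates $r_t$ are continuous in $t$ and satisfy, for large $t$,*
$$e^{-\theta_t}\bar q_{\beta_t}\le r_t\le e^{\theta_t}\bar q_{\beta_t}+\zeta_tq_0.$$
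*Here $\theta_t\ge0$ is nondecreasing and $C^1$, and $\zeta_t\ge0$ is continuous. Put $\ell=2^{|D|}-1$, $R_t=2e^{2\theta_t}$, and*
$$\lambda_t=\frac{e^{-(h^\star+\eta)\beta_t}}{4C_0R_t^\ell},\qquad F_t=\zeta_t+2R_t^\ell\,\pi_{\beta_t}(D)\,(C_0\beta_t'-2\lambda_t)_+.$$
*Then there is $t_0$ such that, for $x\in D$ and $t\ge t_0$,*
$$m_t(x)\le2R_t^\ell\,\pi_{\beta_t}(x)+Cy_t,\qquad\text{where}\quad y_t'=-\lambda_ty_t+F_t,\quad y_{t_0}=1.$$

**Proof.** Take $t_0$ so large that all the preceding statements for large $\beta$ or $t$ hold from $t_0$ on. We often omit the index $t$.

*The barrier.* List the nonempty subsets of $D$ as $B_1,\dots,B_\ell$, so that $a_j=\pi_{\beta_t}(B_j)$ is nondecreasing in $j$ for all $t\ge t_0$. For a nonempty $A\subset D$ with $a=\pi(A)$, define
$$g_1(A)=\sum_{j=1}^\ell R^{\ell+1-j}\min(a,a_j),\qquad g_2(A)=\sum_{j=1}^\ell R^{1-j}\min(a/a_j,1).$$
Both are $C^1$ in $t$, because the order of the $a_j$ is fixed. Since $R\ge2$ is nondecreasing,
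$$g_1\le2R^\ell a,\qquad g_1'\ge-C_0\beta'g_1,\qquad1\le g_2\le2.$$
Each term of $g_2$ is a product of two bounded monotone functions of $t$. So $\iota_t=\max_A|g_2'(A)|$ is integrable on $[t_0,\infty)$. Let $w$ solve
$$w'=(\iota-\lambda)w+F,\qquad w_{t_0}=1.$$
Then $0<w\le Cy$. Define the concave function
$$G(a)=\sum_{j=1}^\ell v_j\min(a,a_j),\qquad v_j=R^{1-j}\big(R^\ell+w/a_j\big).$$
Thus $G(\pi(A))=g_1(A)+wg_2(A)$, $v_{j+1}\le v_j/R$, and $v_\ell\ge R$. The bounds on $g_1$ and $g_2$ give
$$\frac d{dt}G(\pi(A))\ge-C_0\beta'g_1+F-\lambda wg_2\ge\zeta-2\lambda g_1-\lambda wg_2>\zeta-2\lambda G(\pi(A)).\tag{5}$$

*The barrier is never reached.* We claim that $m_t(A)<G(\pi(A))$ for all nonempty $A\subset D$ and all $t\ge t_0$. This holds at $t_0$, where the right side exceeds $1$. Suppose equality first occurs at time $t$, for $A=B_j$. At that time, $m(B)\le G(\pi(B))$ for every $B\subset D$, including $B=\emptyset$.

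Put $a=a_j$ and $\sigma=\sum_{i\ge j}v_i$. The slope of $G$ is at least $\sigma$ to the left of $a$, and at most $\sum_{i>j}v_i\le\sigma/R$ to its right. Comparing $A$ with $A\setminus\{x\}$ and with $A\cup\{x'\}$ gives
$$m(x)\ge\sigma\pi(x)\quad(x\in A),\qquad m(x')\le\frac\sigma R\,\pi(x')\quad(x'\in D\setminus A).$$
The second inequality also holds for $x'\in\chi_0$, since $\pi(x')\ge1$ and $\sigma\ge R$. The forward equation and $Q(A)=Q(A^c)$ now give
$$m'(A)\le-\Big(e^{-\theta}-\frac{e^\theta}R\Big)\sigma Q(A)+\zeta\le-\frac{\sigma Q(A)}R+\zeta.$$
By Lemma 3, $Q(A)\ge4R^\ell\lambda a$. Also,
$$\sigma a\ge v_ja_j\ge R^{1-\ell}(R^\ell a+w)\ge\tfrac12R^{1-\ell}G(a).$$
Hence $m'(A)\le\zeta-2\lambda G(a)$. By (5), the difference $m(A)-G(\pi(A))$ has a strictly negative derivative at the first time it reaches $0$ from below. This is impossible.

Taking $A=\{x\}$ in the claim finishes the proof. ∎

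## 5 Proof, last part: rate of convergence

### 5.1 Proof of Theorem 2 (a), (b) and (c)

Suppose that Proposition 1 applies with $\zeta=0$, and that
$$\lambda_t\ge(C_0+M)\beta_t'\quad\text{for large }t.\tag{6}$$
Then $F_t$ eventually vanishes and $y_t=O(e^{-M\beta_t})$. Since $\mu_t(x)\ge\mu_0(x)e^{-M\beta_t}$, Lemma 3 gives, for large $t$,
$$m_t(x)\le CR_t^\ell e^{\eta\beta_t}\mu_t(x)\qquad(x\in D).\tag{7}$$

**(a)** Take $V=V_\kappa$ if $\kappa<\infty$, and $V=\Delta_+$ otherwise. By Lemmas 1 and 2, Proposition 1 applies with $\zeta=0$ and $\theta_t=\delta\beta_t$, for any $\delta>0$. For small $\delta$ we have $b(h^\star+\eta+2\ell\delta)<1$, so (6) holds. Then (7) gives $m_t(x)\le Ct^{b(\eta+2\ell\delta)}\mu_t(x)$, and $\delta$ is arbitrary. The last assertion holds because $\mu_t(\chi_\epsilon^c)=O(t^{-b\epsilon'})$ for some $\epsilon'>\epsilon$.

**(b)** Take $V=\Delta_+$ and $\eta=\zeta=0$. By Lemma 1, we may take $\theta$ constant, depending only on $M$, $b$ and $\liminf n_t/\log^2t$. Then $\lambda_t=\bar\lambda(1+dt)^{-bh^\star}$, where $\bar\lambda>0$ does not depend on $d$. Condition (6) holds if $bh^\star<1$. It also holds if $bh^\star=1$ and $d\le d_0:=\bar\lambda/((C_0+M)b)$. Now (7) proves (2) for large $t$. Increasing $C$ covers the remaining bounded interval.

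**(c)** Again take $V=\Delta_+$ and $\eta=\zeta=0$. Here $M^2\beta_t^2/n_t\le(2^{-K}+o(1))\log\beta_t$, so Lemma 1 allows $\theta_t=(\log\beta_t)/(2\ell)$. Then $R_t^\ell=2^\ell\beta_t$, and $\lambda_t$ is of order $1/(t\log t)$. Thus $\int^\infty\lambda_t\,dt=\infty$.

Moreover, $F_t\le C\beta_t'\beta_t\pi_{\beta_t}(D)$ is integrable, because $\pi_\beta(D)$ decays exponentially in $\beta$. By dominated convergence,
$$y_t=e^{-\int_{t_0}^t\lambda}+\int_{t_0}^te^{-\int_s^t\lambda}F_s\,ds\longrightarrow0.$$
Since also $R_t^\ell\pi_{\beta_t}(D)\to0$, we get $m_t(D)\to0$. ∎

### 5.2 Exact convergence rate: proof of Theorem 2 (d)

We use a linear version of the same argument. For $\emptyset\ne A\ne E$, put
$$\Phi_t(A)=\sum_{x\in A,\,y\notin A}\mu_t(x)q_{\beta_t}(x,y),\qquad\Psi_t(a)=\sum_{B\subset E}\big[\min(a,\mu_t(B))-a\mu_t(B)\big],$$
and $\psi_t(A)=\Psi_t(\mu_t(A))$. The function $\Psi_t$ is concave and vanishes at $0$ and $1$. Its slope drops by at least $1$ at each $\mu_t(A)$.

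The term of $\psi_t(A)$ indexed by $B$ equals $\min\{\mu_t(A)\mu_t(B^c),\mu_t(B)\mu_t(A^c)\}$, which is at most $\mu_t(A)\mu_t(A^c)$. Applying the spectral gap inequality to $\mathbf 1_A$, we obtain
$$2^{-K}\psi_t(A)\le\mu_t(A)\mu_t(A^c)\le\Phi_t(A)/\gamma(\beta_t).\tag{8}$$
Also $\mu_t'(A)=-\beta_t'\operatorname{Cov}_{\mu_t}(J,\mathbf 1_A)$, so
$$|\mu_t'(A)|\le M\beta_t'\,\mu_t(A)\mu_t(A^c),\qquad|\psi_t'(A)|\le2M\beta_t'\,\psi_t(A)\quad\text{a.e.}\tag{9}$$

**Lemma 4.** *Let $\nu_t$ be a $C^1$ curve of signed measures of total mass $0$ such that $|\nu_t'(A)-(\nu_tL_t)(A)|\le\sigma_t\Phi_t(A)$ for all $A$. Put $u_t=\max_A\nu_t(A)/\psi_t(A)$. Then $|\nu_t|\le2^Ku_t\mu_t$. For almost every $t$ with $u_t\ge\sigma_t$,*
$$u_t'\le-2^{-K}\gamma(\beta_t)(u_t-\sigma_t)+2M\beta_t'u_t.$$

**Proof.** The first claim follows from (8), applied to singletons and their complements.

The function $u$ is a maximum of finitely many locally Lipschitz functions. Almost everywhere, its derivative is that of any function attaining the maximum. Let $A$ attain it, and let $x\in A$, $y\notin A$. Comparing $A$ with $A\setminus\{x\}$ and $A\cup\{y\}$, and using the drop in slope, gives
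$$\nu_t(x)/\mu_t(x)-\nu_t(y)/\mu_t(y)\ge u_t.$$
By reversibility, $(\nu_tL_t)(A)\le-u_t\Phi_t(A)$. Differentiate $\nu_t(A)/\psi_t(A)$ and use (8) and (9). ∎

Assume now that $n_t/\log^2t\to\infty$. By Lemma 1, $\delta_t:=\max_{\text{edges}}|\tilde q_t/q_{\beta_t}-1|\to0$. For every signed measure $\nu$,
$$|(\nu\tilde L_t-\nu L_t)(A)|\le2\delta_t\,\|\nu/\mu_t\|_\infty\,\Phi_t(A).\tag{10}$$

**The case $bm^\star<1$.** By (1), $\beta_t'=o(\gamma(\beta_t))$. By (8)–(10), Lemma 4 applies to $\nu_t=m_t-\mu_t$ with
$$\sigma_t=2\delta_t(1+2^Ku_t)+M\beta_t'/\gamma(\beta_t)=o(1)\,(1+u_t).$$
Fix $\delta>0$. For almost all large $t$, the inequality $u_t\ge\delta$ implies $u_t'\le-2^{-K-1}\gamma(\beta_t)u_t$. Since $\int^\infty\gamma(\beta_t)\,dt=\infty$, we get $\limsup u_t\le\delta$. Hence $m_t/\mu_t\to1$.

**The case $bm^\star=1$.** By assumption, $k:=2cm^\star/d>M$. Given $s$, define $s'$ by $\beta_{s'}=\beta_s+1$. For a function $f$, let $p_t$ and $\tilde p_t$ be the noise-free and noisy evolutions of the measure $f\mu_s$ from time $s$. Put $Tf=p_{s'}/\mu_{s'}$ and $\tilde Tf=\tilde p_{s'}/\mu_{s'}$.

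We first compare $T$ and $\tilde T$. Let $|f|\le1$. The measure $e^{M(\beta_t-\beta_s)}\mu_t$ is nondecreasing in $t$ and is annihilated by $L_t$, so it is a supersolution of the noise-free forward equation. Thus $|p_t|\le e^M\mu_t$ on $[s,s']$.

Take $s$ so large that $\bar\delta=\sup_{t\ge s}\delta_t\le2^{-K-2}$. By (10), Lemma 4 applies to $\tilde p_t-p_t$ with $\sigma_t=2\bar\delta e^M+u_t/2$. Hence $u_t'\le2M\beta_t'u_t$ almost everywhere on $\{u_t\ge4\bar\delta e^M\}$. As $u_s=0$, we obtain $u_{s'}\le4\bar\delta e^{3M}$.

It follows that $\|\tilde T-T\|_{L^\infty\to L^\infty}\to0$ as $s\to\infty$. Both operators are contractions from $L^1(\mu_s)$ to $L^1(\mu_{s'})$. By Riesz–Thorin interpolation, $\|\tilde T-T\|_{L^2(\mu_s)\to L^2(\mu_{s'})}\to0$.

Next let $f$ be a probability density, and put $Y_t=\sum_xp_t(x)^2/\mu_t(x)\ge1$. By (1), $2\gamma(\beta_t)\ge k\beta_t'$. Differentiating as in [14] gives
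$$Y_t'\le-2\gamma(\beta_t)(Y_t-1)+M\beta_t'Y_t\le\beta_t'\big(k-(k-M)Y_t\big).$$
So $\|Tf\|_2^2\le e^{-(k-M)}\|f\|_2^2+k$. Consequently, there is $\tau<1$ such that $\|\tilde Tf\|_2\le\tau\|f\|_2+\sqrt k$ for all large $s$. Iterating shows that $\|m_t/\mu_t\|_{L^2(\mu_t)}$ is bounded in $t$. The Cauchy–Schwarz inequality concludes the proof. ∎

### 5.3 Computational complexity

NSA uses on average $2\int_0^T(n_t+1)\,dt$ evaluations up to time $T$. Since $\mu_t(\chi_\epsilon^c)\le C(1+dt)^{-b\epsilon}$, Theorem 2 (b) gives the following bound.

**Corollary 1.** *Let $h^\star>0$, $b=1/h^\star$, $n_t=\log^2(e+t)$ and $d\le d_0$. For $\epsilon>0$ and $\delta\in(0,1)$, NSA is in $\chi_\epsilon$ with probability at least $1-\delta$ at time*
$$T=d^{-1}(C/\delta)^{h^\star/\epsilon},$$
*after at most $4T\log^2(e+T)$ evaluations on average.*

The exponent in [3, Corollary 1] exceeds $3(m^\star+\epsilon)/\epsilon$.

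The logarithm can be removed by abandoning bad proposals early. Sequential acceptance tests are a known device [2, 4, 15]. Proposition 1 shows that they may reject good moves with a probability that does not tend to $0$.

Given a proposal $y\ne x$ at inverse temperature $\beta>0$, put $n=\lceil\beta^2\rceil$ and draw $z$ from the exponential law of rate $\beta$. Observe $\bar Z_1,\dots,\bar Z_n$ in turn, and reject as soon as $\bar Z_k>z+2Mk^{-1/4}$. If this never happens, accept exactly when $\bar Z_n\le z$. No observation is kept for later steps.

**Corollary 2.** *This variant satisfies (2) if $bh^\star<1$, or if $bh^\star=1$ and $d$ is small enough. If in addition no two minimizers are adjacent, it uses at most $CT$ evaluations on average up to time $T$.*

**Proof.** The acceptance probability is at most $\mathbb P(\bar Z_n\le z)$, which is at most $e^{M^2/4+2M}e^{-\beta\Delta_+}$ by Lemma 1.

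For a lower bound, the event $z\ge\Delta_++2M/\beta$ has probability $e^{-2M}e^{-\beta\Delta_+}$. Hoeffding's inequality gives $\mathbb P(\pm(\bar Z_k-\Delta)\ge u)\le e^{-ku^2/M^2}$. Given that event, rejection therefore has probability at most $\sum_{k\ge1}e^{-4\sqrt k}+e^{-4}<1/2$. Thus Proposition 1 applies with constant $\theta$, and the proof of Theorem 2 (b) gives (2).

Suppose $\Delta>0$. If $z\le\Delta/3$ and $k\ge(6M/\Delta)^4$, the test survives step $k$ with probability at most $e^{-k\Delta^2/(9M^2)}$. Its mean length is therefore at most $C+ne^{-\beta\Delta/3}$, which is bounded. If $\Delta\le0$, the assumption on the minimizers forces $x\in D$. Such proposals contribute at most $\lceil\beta_t^2\rceil m_t(D)$ to the mean length, and this is bounded by (2). ∎

## 6 Test cases: proof of Theorem 3

All the examples are paths $\{0,\dots,x_+\}$, with $q_0(i,i\pm1)=1/2$ and holding probability $1/2$ at the ends. An *L-function* is a real function built from $t$ and constants by arithmetic operations, $\exp$ and $\log$. By Hardy's theorem [12], every L-function defined for large $t$ is eventually monotone.

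**Lemma 5.** *Suppose $J(0)<J(1)$ and, for large $t$ and $1\le i\le x_+$,*
$$\tilde q_t(i,i-1)\le q_{\beta_t}(i,i-1),\qquad\tilde q_t(i-1,i)\ge\rho_i(t)\,q_{\beta_t}(i-1,i),$$
*where the $\rho_i$ are positive L-functions. Put $\rho=\prod_i\rho_i$. Then $\mathbb P(X_t=0)\not\to1$ if either of the following holds:*

1. *$\rho(t)\ge e^{\beta_t(J(x_+)-J(0))}$ for large $t$;*
2. *$\int^\infty\rho_1\rho^{-1}e^{-\beta_t(J(1)-J(x_+))}\,dt<\infty$.*

**Proof.** Set $\pi(i)=\rho_1\cdots\rho_ie^{-\beta_tJ(i)}$ and
$$c_i=\pi(i)q_{\beta_t}(i,i-1)=\pi(i-1)\rho_iq_{\beta_t}(i-1,i).$$
Put $c_*=(\sum_ic_i^{-1})^{-1}$ and $\varphi_t(j)=c_*\sum_{i\le j}c_i^{-1}$. This function increases from $\varphi_t(0)=0$ to $\varphi_t(x_+)=1$. Each $\varphi_t(j)$ is a bounded L-function, so $\iota_t=\max_j|\partial_t\varphi_t(j)|$ is integrable at infinity.

With $\lambda(j)=c_*/\pi(j)$, the hypotheses give $\tilde L_t\varphi_t(j)\ge\lambda(j)(\mathbf 1_{j<x_+}-\mathbf 1_{j>0})$. Hence
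$$\frac d{dt}\mathbb E\varphi_t(X_t)\ge m_t(0)\lambda(0)-m_t(x_+)\lambda(x_+)-\iota_t.\tag{11}$$

Suppose first that $\lambda(x_+)$ is integrable. This is so under condition 2, because $c_*\le c_1=\frac12\rho_1e^{-\beta_tJ(1)}$. Apply (11) to the process started from $x_+$ at a sufficiently late time $t_0$. It gives $\mathbb E[\varphi_t(X_t)\mid X_{t_0}=x_+]\ge1/2$ for all $t\ge t_0$. Therefore $\mathbb P(X_t\ne0)\ge m_{t_0}(x_+)/2>0$.

Otherwise $\lambda(x_+)$ is not integrable and condition 1 holds, so $\lambda(0)\ge\lambda(x_+)$. If $m_t(0)\to1$, the right side of (11) is eventually at least $\lambda(x_+)/2-\iota_t$. This contradicts $\varphi_t\le1$. ∎

In the examples below, every leftward move either goes downhill or joins two noise-free states. The first inequality of Lemma 5 therefore always holds.

**A sawtooth: part (a).** Rescale so that $M=1$, and put $\kappa=\xi\kappa_K$. The number $\eta=(K-1)/(4\kappa)$ does not depend on $K$ and exceeds $\min(\epsilon,1/b-h)$. Choose $\epsilon'\in(\epsilon,1/2)$ such that $\eta>\min(\epsilon',1/b-h)$.

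Let $x_+=K-1$, $u=1/(2\kappa)$ and $r=\lfloor\sqrt K\rfloor$, so that $ru\to0$ as $K\to\infty$. Define
$$J(0)=\tfrac12-\epsilon',\qquad J(1)=\tfrac12+h,\qquad J(i)=\tfrac12+u\,\big((i-2)\bmod r\big)\quad(i\ge2).$$
For large $K$, we have $\chi_\epsilon=\{0\}$ and $h^\star=m^\star=h$. Make evaluations exact at $0$, at $1$, and at the states with $(i-2)\bmod r\in\{0,r-1\}$. At every other state, let $U(i,\omega)$ be Bernoulli with mean $J(i)$.

There are $K-O(\sqrt K)$ rightward edges between two Bernoulli states, and each has $\Delta=u$. On such an edge, $P_\pm=\mathbb P(Z=\pm1)$ satisfy $P_+-P_-=u$ and $P_\pm=\frac14+o(1)$, uniformly as $K\to\infty$. Minimizing $\mathbb Ee^{-\lambda Z}$ gives
$$1-\varrho(0)=\big(\sqrt{P_+}-\sqrt{P_-}\big)^2=u^2(1+o(1)).$$
Taking $z=0$ in the definition of $V_\kappa$, we obtain
$$\Delta-V_\kappa\ge u-\kappa u^2(1+o(1))=\frac{1-o(1)}{4\kappa}.$$
On every other edge, $\Delta_+-V_\kappa\ge0$.

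By Lemma 2, Lemma 5 applies with $\rho_1=1$ and, for the edge $(i-1,i)$ with $i\ge2$,
$$\rho_i=\exp\big(\beta_t(\Delta_+-V_\kappa-K^{-2})\big).$$
Thus $\rho=e^{\eta_K\beta_t}$ with $\liminf_K\eta_K\ge\eta$. Moreover, $J(x_+)\to1/2$. If $\eta>\epsilon'$, condition 1 holds for large $K$. Otherwise $b(h+\eta)>1$, and condition 2 holds for large $K$. ∎

**Six states: part (b).** Take
$$(J(0),\dots,J(5))=\big(0,\,1,\,\tfrac14,\,\tfrac58,\,1,\,\tfrac14\big),$$
so that $h^\star=3/4$. Only state $3$ is noisy, with $U(3,\omega)$ uniform on $\{1/4,1\}$. On the edges $(2,3)$ and $(3,4)$, the variable $Z$ is uniform on $\{0,3/4\}$. Hence $\tilde q_t/q_{\beta_t}=\mathbb E\,[\cosh(3\beta_t/(8N))^N]$ on these edges.

The function $k\mapsto k\log\cosh(a/k)$ is convex and nonincreasing. By Jensen's inequality, for any $\bar n_t\ge n_t+1$,
$$\tilde q_t/q_{\beta_t}\ge\rho_*(t):=\cosh\big(3\beta_t/(8\bar n_t)\big)^{\bar n_t}.\tag{12}$$
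Apply Lemma 5 with $\rho_3=\rho_4=\rho_*$ and all other $\rho_i=1$.

If $n_t=o(\log t)$, take $\bar n_t=\beta_t/3$. Then $\log\rho\ge\frac23(\frac98-\log2)\beta_t>\beta_t/4$, which is condition 1.

If $b=4/3$ and $n_t=o(\log^2t/\log\log t)$, take $\bar n_t=\beta_t^2/(16\log\beta_t)$. Then $\log\rho\sim\frac94\log\beta_t$. The integrand in condition 2 is eventually at most $\beta_t^{-2}(1+dt)^{-1}$, which is integrable. ∎

**Two states: part (c).** Keep only states $2$ and $3$ of the last example. If $n_t=o(\log^2t)$, we may use $\bar n_t=\delta\beta_t^2$ in (12) for every $\delta>0$. Therefore $e^{3\beta_t/8}\tilde q_t(2,3)\to\infty$.

Both rates are at most $1/2$, so $m_t'(3)\ge\tilde q_t(2,3)-m_t(3)$. Hence $m_t(3)\ge e^{-1}\min_{s\in[t-1,t]}\tilde q_s(2,3)$. Since $\mu_t(3)\le e^{-3\beta_t/8}$, the ratio $m_t(3)/\mu_t(3)$ tends to infinity. ∎

## Appendix A. Proof of Theorem 4

Section 4 and Lemma 5 do not use the boundedness of $U$. We use $\mathbb EN^{-a}\le C_an^{-a}$ for $a>0$, and two classical inequalities.

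- With $\bar p=\min(p,2)$, the von Bahr–Esseen inequality [23] gives $\mathbb E|\bar Z_k-\Delta|^{\bar p}\le Ck^{1-\bar p}$.
- For $p\ge2$, the Fuk–Nagaev inequality [17, Corollary 1.8] gives
$$\mathbb P(\bar Z_k\le\Delta-u)\le Ck^{1-p}u^{-p}+e^{-ku^2/C}\qquad(u>0).\tag{13}$$

For $p<2$, (13) follows from the first bound and Markov's inequality.

**Upper bound.** The first bound implies $\beta_t\mathbb E|\bar Z_N-\Delta|\to0$. By (4), $\tilde q_t\ge e^{-1}q_{\beta_t}$ for large $t$.

Now let $\Delta>0$ and $1/\beta_t\le u\le\Delta$. Average (13) over $N$. The exponential term contributes at most $e^{-n_t/(C\beta_t^2)}$, which is smaller than every power of $t$. Thus $\mathbb P(\bar Z_N\le\Delta-u)\le Cn_t^{1-p}u^{-p}$, and (3) gives
$$\mathcal A(\beta_t,n_t)\le e^{1-\beta_t\Delta}+Cn_t^{1-p}\int_{1/\beta_t}^\Delta\beta_te^{-\beta_t(\Delta-u)}u^{-p}\,du.$$
The integral is at most $\beta_t^pe^{-\beta_t\Delta/2}+(2/\Delta)^p$, which is bounded.

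Proposition 1 therefore applies with $V=\Delta_+$, $\eta=0$, $\theta=1$ and $\zeta_t=C(1+t)^{-\alpha(p-1)}$. Since $bh^\star<1$, we have $F_t=\zeta_t$ for large $t$, and $(\zeta_t/\lambda_t)'=o(\zeta_t)$. A large multiple of $\zeta_t/\lambda_t$ is thus eventually a supersolution of the equation for $y_t$. So $y_t=O(\zeta_t/\lambda_t)$, which is the stated bound.

**Converse.** Choose $p'>p$ with $\alpha(p'-1)<bh$. On the path $\{0,1,2\}$, let $\mathbb P(U(0,\omega)>v)=v^{-p'}$ for $v\ge1$. Let the other two states be noise-free, with $J(1)=J(0)+h+1$ and $J(2)=J(0)+1$. Then $h^\star=h$.

The move $0\to1$ is accepted whenever one of the $N$ evaluations at $0$ exceeds $NJ(1)$. Given $N$, this has probability at least $N^{1-p'}/C$. By Jensen's inequality, for large $t$,
$$\tilde q_t(0,1)\ge(n_t+1)^{1-p'}/C\ge\tfrac12e^{-h\beta_t}=e^{\beta_t}q_{\beta_t}(0,1).$$
Condition 1 of Lemma 5 holds with $\rho_1=e^{\beta_t}$ and $\rho_2=1$. ∎

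## References

1. J.-Y. Audibert, S. Bubeck, R. Munos. Best arm identification in multi-armed bandits. *COLT*, 2010.
2. R. Bardenet, A. Doucet, C. Holmes. Towards scaling up Markov chain Monte Carlo: an adaptive subsampling approach. *ICML*, 2014.
3. C. Bouttier, I. Gavra. Convergence rate of a simulated annealing algorithm with noisy observations. *J. Mach. Learn. Res.* 20(4), 2019. Statement numbers refer to arXiv:1703.00329.
4. J. Branke, S. Meisel, C. Schmidt. Simulated annealing in the presence of noise. *J. Heuristics* 14, 2008.
5. H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* 23, 1952.
6. T.-S. Chiang, Y. Chow. On the convergence rate of annealing processes. *SIAM J. Control Optim.* 26, 1988.
7. G. Craciun, F. Nazarov, C. Pantea. Persistence and permanence of mass-action and power-law dynamical systems. *SIAM J. Appl. Math.* 73, 2013.
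8. M. Freidlin, A. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.
9. S. Gelfand, S. Mitter. Simulated annealing with noisy or imprecise energy measurements. *J. Optim. Theory Appl.* 62, 1989.
10. W. Gutjahr, G. Pflug. Simulated annealing for noisy cost functions. *J. Global Optim.* 8, 1996.
11. B. Hajek. Cooling schedules for optimal annealing. *Math. Oper. Res.* 13, 1988.
12. G. H. Hardy. *Orders of Infinity*. Cambridge University Press, 1910.
13. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.
14. R. Holley, D. Stroock. Simulated annealing via Sobolev inequalities. *Comm. Math. Phys.* 115, 1988.
15. A. Korattikara, Y. Chen, M. Welling. Austerity in MCMC land: cutting the Metropolis–Hastings budget. *ICML*, 2014.
16. L. Lovász, M. Simonovits. The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume. *FOCS*, 1990.
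17. S. V. Nagaev. Large deviations of sums of independent random variables. *Ann. Probab.* 7, 1979.
18. T. Nguyen, A. Shameli, Y. Abbasi-Yadkori, A. Rao, B. Kveton. Sample efficient graph-based optimization with noisy observations. *AISTATS*, 2019. arXiv:2006.02672.
19. A. Prudius, S. Andradóttir. Two simulated annealing algorithms for noisy objective functions. *Winter Simulation Conference*, 2005.
20. S. M. Shah. Making simulated annealing sample efficient for discrete stochastic optimization. arXiv:2009.06188, 2020.
21. A. Trouvé. Cycle decompositions and simulated annealing. *SIAM J. Control Optim.* 34, 1996.
22. J. Tsitsiklis. Markov chains with rare transitions and simulated annealing. *Math. Oper. Res.* 14, 1989.
23. B. von Bahr, C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36, 1965.
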